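# Round Complexity of Gradient Screening for Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how often a Markov network must be refitted when its cliques are selected by the size of the likelihood gradient. We consider pairwise fields on $n$ variables with a fixed label set, bounded degree, bounded potentials and edges of strength at least $\alpha$. Given accurate marginals and a small enough threshold and regularizer, $O(\alpha^{-1}\log n)$ rounds find every edge, without any decay of correlations. Our main result is a matching lower bound for $\alpha$ between $n^{-1/5}$ and a small constant. We construct fields with 1024 labels in which, given exact marginals, the gradient of a true edge stays exactly zero for $\Omega(\alpha^{-1}\log n)$ rounds, whichever cliques of nonzero gradient are selected. The same fields delay the clique-wise Newton method by as many iterations.

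## 1 Introduction

A common way of learning a graphical model is to let the likelihood gradient choose the cliques. One fits a small model, adds the cliques whose marginals it reproduces badly, and fits again. Each fit requires inference in the whole model, so the number of fits is a basic measure of cost.

Altun et al. [2004, Corollary 10 and Remark 11] bound the gain available outside the current subspace by the squared norm of the gradient. They suggest optimizing only over cliques whose initial gradient is large. Related procedures include feature induction [Della Pietra et al., 1997] and grafting [Perkins et al., 2003, Lee et al., 2007, Chaabene and Huang, 2017]. However, a clique with zero gradient may acquire a nonzero one once other cliques have been fitted. The test must therefore be repeated, and we ask how many times.

A single round amounts to thresholding correlations, which can fail at low temperature [Bento and Montanari, 2011]. Guarantees for related greedy methods assume correlation decay [Netrapalli et al., 2012] or restricted strong convexity and smoothness [Jalali et al., 2011]. Under assumptions of the latter kind, Qian and Singer [2019] approximate the best feature set in logarithmically many rounds. Node-wise methods succeed at all temperatures [Bresler, 2015, Vuffray et al., 2016], but they use more of the data than its pair marginals. Lower bounds based on gradients that reveal one coordinate at a time are classical in optimization [Nesterov, 2004, Carmon et al., 2020]. There the objective is designed for the purpose. Here it is the ordinary likelihood, every pair is a candidate, and only the data may be chosen.

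We show that the worst-case number of rounds is $\Theta(\alpha^{-1}\log n)$, under the conditions of Theorems 3 and 10. At $\alpha$ of order $n^{-1/4}$ our construction forces $\Omega(n^{1/4})$ rounds. The factor $\alpha^{-1}$ is a low-temperature effect, since at high temperature $O(\log(n/\alpha))$ rounds suffice. We are not aware of an earlier lower bound that grows with $n$ for screening with unrestricted batches. Finally, we apply the construction to the block-Jacobi method of Altun et al. [2004].

## 2 Gradient Screening

### 2.1 Definitions

Let $z=(z_1,\dots,z_n)$, where each variable has $K$ labels. Denote by $\mathcal C$ the family of all sets of one or two variables. We consider

$$p_\theta(z)=\exp\Big(\sum_{C\in\mathcal C}\theta_C(z_C)-g(\theta)\Big),\tag{1}$$

where each $\theta_C$ is a table and $g$ is the log-partition function. This is the exponential family of the kernel $\sum_C\mathbf 1[z_C=z'_C]$. Its sufficient statistics $\Phi_C$ are indicator vectors. Norms of tables are Euclidean, and $p_C$ is the marginal of $p$ on $C$.

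The target is $p=p_\psi$. By moving terms into the single-variable tables, we arrange that each pair table $\psi_C$ has zero row and column sums. A pair is an *edge* if $\psi_C\ne0$, and its *strength* is $\alpha_C=\|\psi_C\|/K$. For $\beta\ge1$ we write $p\in\mathcal M(n,K,\Delta,\beta,\alpha)$ if every variable lies in at most $\Delta$ edges, all entries of $\psi$ lie in $[-\beta,\beta]$, and all edges have strength at least $\alpha$.

Given a data distribution $\hat p$, a Gaussian prior leads to the objective

$$g(\theta)-\sum_C\langle\theta_C,\hat p_C\rangle+\frac\lambda2\|\theta\|^2.\tag{2}$$

A *fit* on a family of *open* cliques minimizes (2) with all other tables set to zero. We allow $\lambda=0$ when $\hat p=p$. In that case a minimizer exists because $p$ is positive. The fitted distribution is always unique. For a closed clique, the negative gradient of (2) is the *residual* $d_C=\hat p_C-(p_\theta)_C$.

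**Definition 1 (Screening)** *A screening procedure starts with only the single variables open. In each round it computes the fit and then opens some of the closed pairs with $d_C\neq0$. It may also close pairs and change $\lambda$. Threshold screening keeps $\lambda$ fixed, closes nothing, and opens all pairs with $\|d_C\|>\tau$.*

### 2.2 An Upper Bound

We first show that a model cannot compensate for missing edges, however many other pairs it uses. Santhanam and Wainwright [2012] use matchings to separate two Ising models with bounded interactions. We need a version in which one of the two models is unrestricted. Put

$$b_*=e^{-2(2\Delta+1)\beta},\qquad c_*=\frac{b_*}{8\beta\Delta^2}.$$

**Lemma 2 (Missing Edges)** *Let $p\in\mathcal M(n,K,\Delta,\beta,\alpha)$, and let $\theta$ vanish on a set $M$ of edges. Then $\mathrm{KL}(p\|p_\theta)\ge c_*\sum_{C\in M}\alpha_C^2$.*

**Proof** Choose edges of $M$ greedily by strength, discarding those that meet a chosen edge or are joined to it by an edge. This gives an induced matching $M'$ carrying at least a fraction $1/(2\Delta^2)$ of $\sum_M\alpha_C^2$.

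Given the variables outside $M'$, the pairs in $M'$ are independent under $p$. Their conditional probabilities are at least $b_*/K^2$. Define $\tilde p$ by subtracting $\epsilon\psi_C/K^2$ from each of these conditional tables, where $\epsilon=b_*/(2\beta)$. The tables stay positive and their row and column sums do not change. Hence $\tilde p_C=p_C$ for every $C\in\mathcal C\setminus M'$.

For $f=\log(p_\theta/p)$ it follows that $\mathbf E_{\tilde p}f-\mathbf E_pf=\epsilon\sum_{M'}\alpha_C^2$. Bounding each conditional divergence by $\chi^2$ gives $\mathrm{KL}(\tilde p\|p)\le(\epsilon^2/b_*)\sum_{M'}\alpha_C^2$. Since $\mathbf E_{\tilde p}f-\mathrm{KL}(\tilde p\|p)=-\mathrm{KL}(\tilde p\|p_\theta)\le0$, we obtain

$$\mathrm{KL}(p\|p_\theta)=-\mathbf E_pf\ge\Big(\epsilon-\frac{\epsilon^2}{b_*}\Big)\sum_{M'}\alpha_C^2\ge\frac\epsilon2\sum_{M'}\alpha_C^2.\qquad∎$$

**Theorem 3 (Upper Bound)** *Let $p\in\mathcal M(n,K,\Delta,\beta,\alpha)$ and $e=(p_C-\hat p_C)_{C\in\mathcal C}$. Assume*

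$$\|e\|\le\lambda\le\frac{c_*\alpha^2}{4(1+\|\psi\|^2)},\qquad 0\le\tau\le\frac{c_*\alpha}{4K}.$$

*Then threshold screening opens every edge within $O(\alpha^{-1}\log n)$ rounds. The constant depends only on $K,\Delta,\beta$.*

**Proof** Consider a round with fit $\theta$ and a nonempty set $M$ of closed edges. Let $W\ge\alpha^2$ be the sum of their squared strengths, and let $W'$ be the corresponding sum after the round. Open cliques satisfy $d_C=\lambda\theta_C$. The symmetrized divergence is therefore

$$
\begin{aligned}
J&:=\mathrm{KL}(p\|p_\theta)+\mathrm{KL}(p_\theta\|p)=\sum_C\langle\psi_C-\theta_C,\,d_C+e_C\rangle\\
&=\sum_{C\in M}\langle\psi_C,d_C\rangle+\lambda\langle\psi-\theta,\theta\rangle+\langle\psi-\theta,e\rangle .
\end{aligned}
$$

The last two terms add up to at most

$$\lambda\big((\|\psi\|+1)\|\theta\|-\|\theta\|^2+\|\psi\|\big)\le\lambda(1+\|\psi\|^2)\le c_*W/4.$$

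An edge that stays closed contributes at most $K\alpha_C\tau\le c_*\alpha_C^2/4$. By Lemma 2,

$$c_*W\le J\le\frac{c_*W}2+K\sum_{C\in M\text{ opened}}\alpha_C\|d_C\|.\tag{3}$$

Using $\|d_C\|\le\sqrt2$ and $\alpha_C\le\alpha_C^2/\alpha$, we get $W'\le(1-c_*\alpha/(3K))W$.

Initially $W\le n\Delta\beta^2$, and no edge is closed once $W<\alpha^2$. This proves the claim for $\alpha\ge1/n$. For smaller $\alpha$, note that every round opens an edge, so that $n\Delta\le\Delta/\alpha$ rounds suffice. ∎

For a sample of size $m$ we have $\mathbf E\|e\|^2\le n^2/m$, so polynomially many observations meet the hypothesis with high probability. Pairs that are not edges may be opened along the way. If $\hat p=p$ and $\lambda=0$, the fit computed once all edges are open is $p$ itself, and it identifies the graph.

**Remark 4 (High Temperature)** *Let $\hat p=p$ and $\lambda=0$. Suppose that, for some $L\ge1$, every distribution $p'$ satisfies*

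$$\sum_{\text{edges }C}\|p_C-p'_C\|^2\le L\,\mathrm{KL}(p'\|p).$$

*Then (3) gives $J/2\le K\sqrt{(W-W')LJ}$, whence $W'\le(1-c_*/(4K^2L))W$. Thus $O(L\log(n\beta/\alpha))$ rounds suffice. When the interactions are weak enough, Gaussian concentration [Külske, 2003] provides such an $L$ independently of $n$.*

A matching lower bound must therefore use strong collective dependence, while keeping it out of sight of the pair marginals.

## 3 Fields with Concealed Spins

We describe a system of spins with many local symmetries, and then store it in the variables of a pairwise field. As in lattice gauge theory [Elitzur, 1975], the symmetries force certain expectations to vanish. Screening will be able to break them only one layer at a time.

### 3.1 Layout

Fix integers $h\ge2$ and $\ell\ge1$. In the complete binary tree of depth $h$, replace each edge by a path of $\ell$ *arcs* directed towards the root. The resulting tree $\mathcal T$ has $V\le2^{h+1}\ell$ vertices. The root and the leaves form its *boundary*, and the other vertices are *interior*.

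Let $X$ be the Cayley graph of $\mathrm{SL}_2$ over an odd prime field, generated by the two elementary matrices and their inverses. It is 4-regular and vertex-transitive. Write $N$ for its size. By Selberg's theorem there is an absolute $\gamma>0$ such that every set of $j\le N/2$ vertices has at least $\gamma j$ outgoing edges [Lubotzky, 1994]. By Bertrand's postulate, $N$ can be prescribed up to a constant factor.

For each $i\in X$ we introduce three kinds of *nodes*.

- Each vertex $v$ of $\mathcal T$ has a *hub*, which carries a spin $s_{v,i}\in\{\pm1\}$.
- Each arc has a *gate*, which carries $y\in\{\pm1\}^3$ and $\chi\in\{\pm1\}$. Its *ports* are the spins $a=\chi y_1$ and $b=\chi y_1y_3$.
- Each boundary vertex has a *source*, which carries the same quantities as a gate.

Certain pairs of spins are joined by *links*. We link $s_{v,i}$ to $s_{v,i'}$ whenever $i,i'$ are adjacent in $X$. The $i$-th gate on the arc $v\to v'$ has port $a$ linked to $s_{v,i}$ and port $b$ linked to $s_{v',i}$. The $i$-th source at $v$ has port $a$ linked to $s_{v,i}$. Every node has at most seven links, and two nodes share at most one.

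### 3.2 Pair Marginals

Each node is represented by four variables $z^0,\dots,z^3\in\{\pm1\}^{10}$, so that $K=2^{10}$. A variable consists of three *share* bits and seven *pad* bits. Each link of the node is assigned its own pad bit in each of the four variables. We call $z^0,z^2$ *partners*, and likewise $z^1,z^3$.

For a hub, $s$ is the product of the first share bits of all four variables. For a gate or source, $y$ is the coordinatewise product of the share triples of $z^0$ and $z^2$, and $\chi$ is the product of the first share bits of $z^1$ and $z^3$. Every linked spin is thus a product of four nonconstant monomials in share bits, one from each variable. Partners supply the same monomial.

For a link between nodes with variables $z^j$ and $\bar z^j$, arrange the eight variables in the cycle

$$z^0,\bar z^0,z^1,\bar z^1,z^2,\bar z^2,z^3,\bar z^3 .$$

Partners are antipodal. At position $j\in\mathbb Z_8$, let $\omega_j$ be the monomial of the linked spin and $\nu_j$ the pad bit of this link. Define the *link bits*

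$$u_j=\omega_j\nu_j\nu_{j+1}.\tag{4}$$

Their product equals the product of the two linked spins.

Let $\rho(z)$ list all the quantities $s,y,\chi,u$. Then $\rho$ is a homomorphism for coordinatewise multiplication, so its fibres have equal size. Its image $\Omega$ consists of all lists that satisfy the product constraint of every link. Indeed, the shares can produce any $s,y,\chi$, and the pads can then produce any admissible link bits.

**Lemma 5 (Concealment)** *Suppose that a nonconstant product of coordinates of $\rho$ depends on at most two variables. Then it equals a product of coordinates of a single $y$, or a single $\chi$, or a single link bit.*

**Proof** Call a monomial *balanced* if it contains the same share bits from any two partners. Products of the node quantities $s,y,\chi$ are balanced.

The bits taken from a link form a set of edges of its 8-cycle. We may replace this set by its complement, at the price of a product of node quantities. So assume it has at most four edges, and call the link *used* if it has at least one.

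Suppose no link is used. A nontrivial product of coordinates of one $y$ occupies two variables, as does a $\chi$, and a hub spin occupies four. These sets of variables are disjoint, so the claim follows.

Otherwise, note that $\nu_j$ survives in the product exactly when one of the two cycle edges at $j$ is taken and the other is not. A used link therefore leaves pad bits in at least two variables. Hence the product depends on exactly two variables $U,U'$, and every used link contributes a single path from $U$ to $U'$.

Suppose such a path has length at least two. We choose an inner position $j$ on it whose node belongs to no other used link. If $U,U'$ lie in different nodes, only one link is used and any inner position will do. If they lie in the same node, take the position next to $U$. It belongs to the other node of this link, while every used link contains the node of $U$.

The path has length at most four, so it avoids the antipode of $j$. It thus contributes $\omega_j$ at position $j$ and nothing at the partner. All other factors are balanced at this node. So the product depends on the variable at $j$ or on its partner. Neither is $U$ or $U'$, which is a contradiction.

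The path therefore has length one. Its ends lie in different nodes, so exactly one link bit is used. The remaining product of node quantities is balanced and depends only on $U,U'$, which are not partners. Hence it is constant. ∎

Thus a pair of variables *sees* at most one of the following: a vector $y$, a bit $\chi$, or a link bit. Single variables see nothing. A pair that sees the bit $\chi$ of a gate is called a *probe*. We say that the probe is *at* both endpoints of the gate's arc.

Call a table on $C$ *reduced* if it is a function of what $C$ sees. A table invariant under multiplication by $\ker\rho$ has a Fourier expansion consisting of products of coordinates of $\rho$. By Lemma 5 it is reduced. In particular, if a distribution is a function of $\rho$, then all its marginals on $\mathcal C$ are reduced.

### 3.3 Local Symmetries

Let $\sigma(y_1,y_2,y_3)=(y_2,y_1,-y_3)$. For an interior vertex $v$, define a map $S_v$ that flips all hub spins of $v$ and acts on the adjacent gates by

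$$(y,\chi)\mapsto\begin{cases}(\sigma y,\ y_1y_2\chi)&\text{on arcs entering }v,\\(\sigma y,\ -y_1y_2\chi)&\text{on the arc leaving }v.\end{cases}\tag{5}$$

Everything else is fixed, including the link bits. The first map in (5) flips $b$ and fixes $a$. The second flips $a$ and fixes $b$. So all products of linked spins are preserved, and $S_v$ is a permutation of $\Omega$.

We call a positive distribution $p$ *masked* if it is a function of $\rho$ and, for every gate,

$$\mathbf E_p\chi=0\quad\text{and}\quad y\text{ has the same distribution as }\sigma y.\tag{6}$$

We do not require $p$ itself to be invariant under any $S_v$.

**Lemma 6 (Vanishing Gradients)** *Let $p$ be masked and $\hat p=p$.*

*(i) Every fitted distribution is a function of $\rho$. It is invariant under $S_v$ whenever $v$ is interior and no probe at $v$ is open.*

*(ii) Let $v\to v'$ be an arc with interior endpoints. If $p_\theta$ is a function of $\rho$ and is invariant under $S_v$ and $S_{v'}$, then $d_C=0$ for all probes on this arc.*

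**Proof** (i) Multiplication by an element of $\ker\rho$ permutes the entries of each table and preserves (2). By convexity, averaging a minimizer over $\ker\rho$ gives a minimizer $\theta$ with reduced tables.

Suppose no probe at $v$ is open. On the quantity seen by any open clique, $S_v$ acts either trivially or as $\sigma$. Composing the tables with this action gives a parameter $\theta'$ on the same open cliques. The norms are unchanged, since the fibres of the seen quantity have equal size. The data term is unchanged by (6). Finally $g(\theta')=g(\theta)$, because $S_v$ permutes $\Omega$. So $\theta'$ is also a minimizer, and uniqueness of the fitted distribution proves the invariance.

(ii) On the gates of the arc, $S_vS_{v'}$ maps $(y,\chi)$ to $(y,-\chi)$. Hence $\chi$ has mean zero under $p_\theta$, as it does under $p$. A reduced marginal on a probe is determined by this mean. ∎

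## 4 Choosing the Potentials

The uniform distribution is masked, but it has no edges. We need a masked field in which every probe is an edge, however far it lies from the boundary.

**Proposition 7 (Masked Fields)** *There are absolute constants $\beta\ge1$ and $c_0>0$ with the following property. For all $h,\ell$ there is $N=O(V\ell^2)$ for which the layout carries a masked pairwise field of degree at most 15. Its potentials are bounded by $\beta$, its edges have strength at least $c_0/\ell$, and every probe is an edge.*

The proof occupies this section. A potential on a probe pushes the two adjacent hubs in opposite directions. These pushes must almost cancel at every interior vertex, so they form a flow towards the root. Keeping $\mathbf E\chi=0$ costs a fraction of order $1/\ell$ of the flow at each gate. After $\ell$ gates half of it is gone, and two branches merge to restore it.

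Put $\eta=\varepsilon/\ell$, where $\varepsilon$ is a small absolute constant. Until the end of the proof, the constants in $O(\cdot)$ and $\asymp$ do not depend on $\varepsilon,h,\ell$.

### 4.1 Hubs

Give every link bit the potential $\kappa u_j$. Summing over the eight bits of a link, with their product fixed, produces a factor proportional to $1+rss'$ on the linked spins $s,s'$, where $r=\tanh^8\kappa$. Fix $\kappa$ so large that $r\ge1/2$ and $\big(\frac{1-r}{1+r}\big)^{\gamma/64}\le\frac12$.

Let $Q_0$ be the distribution of the hub spins defined by the links between hubs alone. It is a product of $V$ ferromagnets on $X$. Denote by $T$ the vector of averages

$$T_v=\frac1N\sum_i s_{v,i},\qquad T_{vv'}=\frac1N\sum_is_{v,i}s_{v',i},$$

indexed by vertices and arcs, and let $Q_w\propto Q_0e^{\langle w,T\rangle}$.

**Lemma 8 (Small Tilts)** *For every $c\in[-\frac18,\frac18]^{\mathrm{arcs}}$ there is a vector $w$, continuous in $c$, such that $\|w\|_1\le18V$ and, under $Q_w$,*

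$$\mathbf Es_{v,i}=\tfrac18,\qquad\mathbf Es_{v,i}s_{v',i}=c_{vv'}$$

*for all vertices, all arcs and all $i$.*

**Proof** In one ferromagnet, give the two constant configurations weight 1. A configuration with more than $N/64$ minority spins has weight at most $2^{-N}$, so these configurations have total probability at most $1/3$. Hence, for any $\zeta\in\{\pm1\}^V$, with $Q_0$-probability at least $3^{-V}$ every vertex $v$ has at most $N/64$ hubs different from $\zeta_v$. On this event each coordinate of $T$ is within $1/16$ of its value $T(\zeta)$ on the configuration $s_{v,i}=\zeta_v$.

Let $\bar T$ be the desired vector of means. Every vector with entries in $[-\frac14,\frac14]$ is a convex combination of the $T(\zeta)$. Indeed, it defines positive and consistent pair tables, which can be glued along the tree. Applying this to $\bar T+\frac18\operatorname{sign}w$ gives a $\zeta$ with $\langle w,T(\zeta)-\bar T\rangle\ge\|w\|_1/8$. Therefore

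$$\Psi(w):=\log\mathbf E_{Q_0}e^{\langle w,T-\bar T\rangle}\ge\frac{\|w\|_1}{16}-V\log3 .$$

Thus $\Psi$ is coercive. It is strictly convex, since a constant $\langle w,T\rangle$ would make it linear along $w$. As $\Psi(0)=0$, its unique minimizer has $\|w\|_1\le18V$. By uniqueness and compactness, the minimizer is continuous in $c$.

At the minimizer $\mathbf E_{Q_w}T=\bar T$. Automorphisms of $X$, applied at all vertices simultaneously, preserve $Q_w$. So the individual means do not depend on $i$. ∎

The bound on $w$ does not depend on $N$. We take $N\ge36V\ell^2/\varepsilon$, within a constant factor of this value. Every coordinate of $w/N$ then has absolute value at most $\eta/(2\ell)$.

### 4.2 Ports

Let $v\to v'$ be the $j$-th arc of its path, counted towards the root, with $1\le j\le\ell$. We want each of its gates, after summation, to exert on its two hubs the factor

$$\tilde R(s,s')=\exp\Big(-\tilde fs+\tilde f's'+\frac{w_{vv'}}Nss'\Big),$$

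$$\tilde f=\eta\Big(2-\frac{j-1}\ell\Big)-\frac{w_v}N,\qquad\tilde f'=\eta\Big(2-\frac j\ell\Big).\tag{7}$$

At a hub of an interior vertex $v$, the linear terms then add up to $w_v/N$. This also holds at branching vertices, where two incoming terms $\eta$ cancel the outgoing $2\eta$.

At the boundary the sources supply the difference, which is $2\eta$ at a leaf and $w_v/N-2\eta$ at the root. A source with potential $y_1+\vartheta\chi$ exerts the field $\operatorname{artanh}(r\tanh1\tanh\vartheta)$ on its hub. So a suitable $\vartheta$ with $|\vartheta|\asymp\eta$ exists. With these choices the hubs have distribution exactly $Q_w$.

To realize (7) we need a factor $R$ on the ports such that

$$\sum_{a,b}\frac{1+rsa}2\,\frac{1+rs'b}2\,R(a,b)=\tilde R(s,s').$$

It is obtained by dividing the three nonconstant Fourier coefficients of $\tilde R$ by $r,r,r^2$. Then $R=1+O(\eta)$ is positive. The linear part of $\log R$ is $-fa+f'b$, where $f=\tilde f/r+O(\eta^2)$ and $f'=\tilde f'/r+O(\eta^2)$. Since $\eta^2=\varepsilon\eta/\ell$, for small $\varepsilon$ we have

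$$F:=\tanh(f+f')\asymp\frac\varepsilon\ell,\qquad G:=\tanh(f-f')\asymp\frac\varepsilon{\ell^2}.\tag{8}$$

Given the hubs, the ports have distribution $\frac14(1+rsa)(1+rs'b)R/\tilde R$, and $R/\tilde R=1+O(\eta)$. Hence

$$\mathbf Ea=\frac r8+O(\eta),\qquad\mathbf Eb=\frac r8+O(\eta),\qquad\mathbf Eab=r^2c_{vv'}+O(\eta).\tag{9}$$

These moments are the same for all gates on an arc, and they are continuous in $c$.

The Poincaré–Miranda theorem states that a continuous map from a cube in $\mathbb R^k$ to $\mathbb R^k$ has a zero if each coordinate is negative on the corresponding lower face and positive on the upper one. For small $\varepsilon$, (9) verifies this hypothesis for the vector of moments $\mathbf Eab$. We fix $c$ such that

$$\mathbf Eab=0\quad\text{at every gate.}\tag{10}$$

### 4.3 Probes

The state of a gate is described equivalently by $(a,b,\chi,y_2)$. It remains to choose the conditional distribution of $\chi$ and $y_2$ given the ports. This choice does not affect anything computed so far.

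**Lemma 9 (Gate Parameters)** *There are $H,A,B$ with $|H|\asymp\sqrt\varepsilon/\ell$, $A\asymp\sqrt\varepsilon$ and $|B|=O(\sqrt\varepsilon)$ such that*

*(i) the linear part of $\log\cosh(H+Aa-Bb)$ is $-fa+f'b$;*

*(ii) $\mathbf E\tanh(H+Aa-Bb)=0$.*

**Proof** For $\max(F,G)<x<1$ put

$$\tanh H=-x,\qquad\tanh(A+B)=F/x,\qquad\tanh(A-B)=G/x.$$

We have $\frac12\log\frac{\cosh(H+D)}{\cosh(H-D)}=\operatorname{artanh}(\tanh H\tanh D)$. So the linear part in (i) equals $-(f-f')$ at $(a,b)=(1,1)$ and $-(f+f')$ at $(1,-1)$. This proves (i).

Let $\mu=\mathbf Ea+\mathbf Eb=r/4+O(\eta)$ and $\delta=\mathbf Ea-\mathbf Eb=O(\eta)$. By (10), the values $\pm(1,1)$ have probabilities $(1\pm\mu)/4$, and the values $\pm(1,-1)$ have probabilities $(1\pm\delta)/4$. The addition formula for $\tanh$ gives

$$2x\,\mathbf E\tanh(H+Aa-Bb)=\frac{G(\mu+G)-x^2(1+\mu G)}{1-G^2}+\frac{F(\delta+F)-x^2(1+\delta F)}{1-F^2}.$$

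The right side is affine in $x^2$ and vanishes at $x^2=\mu G/2+O(\eta^2)$. By (8), for small $\varepsilon$ this root satisfies $x\asymp\sqrt\varepsilon/\ell$. Consequently $F/x\asymp\sqrt\varepsilon$ and $G/x\asymp\sqrt\varepsilon/\ell$. So $x$ is admissible, and the bounds on $H,A,B$ follow. ∎

**Proof of Proposition 7** Given the ports, draw $\chi$ with mean $\tanh(H+Aa-Bb)$. Let $\pi(\cdot\,|\,y_3)$ be the resulting conditional distribution of $y_1=a\chi$ given $y_3=ab$. Then draw $y_2$ from $\pi(\cdot\,|-y_3)$. The factor of the gate is

$$R(a,b)\,\frac{e^{\chi(H+Aa-Bb)}}{2\cosh(H+Aa-Bb)}\,\pi(y_2\,|-y_3).$$

By Lemma 9(i), the terms linear in $a$ and $b$ cancel in its logarithm. Up to a constant, that logarithm is

$$H\chi+\big[Ay_1-By_1y_3+B'y_3+\log\pi(y_2\,|-y_3)\big]\tag{11}$$

with $B'=O(1)$. The first term is a potential on the probe. The bracket is a potential on the pair that sees $y$. Together with the potentials of the sources and link bits, these define a positive pairwise field $p$ that is a function of $\rho$.

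Lemma 9(ii) gives $\mathbf E_p\chi=0$. By (10), $y_3$ is uniform. So $y$ has distribution $\frac12\pi(y_1|y_3)\,\pi(y_2|-y_3)$, which is invariant under $\sigma$. Thus $p$ is masked.

Now fix $\varepsilon$. Each variable lies in at most $2\cdot7+1$ edges. All potentials are bounded by an absolute constant, since $H,A,B$ are bounded and hence $\pi$ is bounded below. After removing constants, each potential is a combination of monomials involving both variables of its pair. It therefore has zero row and column sums, and its strength is at least the absolute value of any Fourier coefficient. Every edge has one of $\kappa,H,A,1,\vartheta$ as such a coefficient, and each of these is at least $c_0/\ell$ in absolute value. ∎

## 5 Lower Bounds

### 5.1 Structure Learning

**Theorem 10 (Lower Bound)** *There are absolute constants $\beta,c_0,c_1,c_2>0$ such that the following holds for $0<\alpha\le c_0$ and $n\ge c_1\alpha^{-4}$. Some $p\in\mathcal M(n,2^{10},15,\beta,\alpha)$ has an edge that, under every screening procedure with $\hat p=p$, has zero residual and remains closed during the first*

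$$c_2\,\alpha^{-1}\log(n\alpha^4)$$

*rounds.*

**Proof** Apply Proposition 7 with $\ell=\lfloor c_0/\alpha\rfloor$. The field has at most $12VN\le c_34^h\alpha^{-4}$ variables, with $c_3$ absolute. Choose the largest $h$ for which the last expression is at most $n$. For large $c_1$ this gives $h\ge2$ and $h\ge\frac12\log_4(n\alpha^4)$. Add independent uniform variables to reach $n$. They do not enter $\rho$, so Section 3 applies unchanged.

We claim that after $t$ rounds no probe is open at a vertex whose distance from the boundary exceeds $t$. This holds for $t=0$. Assume it for $t$, and let $v$ have distance greater than $t+1$. Then $v$ and all its neighbors are interior and have no open probes. By Lemma 6(i), the next fit is invariant under their symmetries. By Lemma 6(ii), all probes at $v$ have zero residual, so they stay closed.

A vertex halfway between the root and the leaves has distance $\lfloor h\ell/2\rfloor$ from the boundary, and the probes at it are edges. This proves the theorem. ∎

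For large $n$ and $n^{-1/5}\le\alpha\le c_0$, this matches Theorem 3 up to a constant factor. No choice of thresholds, batch sizes, priors or pruning steps improves the order. The proof of Lemma 6 also covers an additional group penalty $\lambda'\sum_C\|\theta_C\|$.

The bound persists for large samples if $\lambda>0$ and a threshold $\tau>0$ are fixed. There are finitely many open families, and each fit is continuous in $\hat p$. So, with probability tending to one as $m\to\infty$, all residuals that vanish in the proof remain below $\tau$.

### 5.2 Clique-wise Newton Methods

Altun et al. [2004] reduce the cost of Newton's method by discarding covariances between cliques. For the family (1) this gives the simultaneous updates

$$\theta_C\leftarrow\theta_C+\gamma_{C,t}\big(\mathrm{Cov}_{p_\theta}[\Phi_C]+\lambda\mathbf 1\big)^{+}(d_C-\lambda\theta_C),\qquad C\in\mathcal C,\tag{12}$$

where $+$ denotes the pseudoinverse. We allow arbitrary step sizes $\gamma_{C,t}$, which includes updating one clique at a time.

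**Corollary 11 (Block-Jacobi Iterations)** *Let $\hat p=p$ be the field of Theorem 10, and run (12) from $\theta=0$ with any $\lambda\ge0$. During the first $c_2\alpha^{-1}\log(n\alpha^4)$ iterations the table of some edge stays zero, and $\mathrm{KL}(p\|p_\theta)\ge c_*\alpha^2$.*

**Proof** We show by induction that two properties hold after $t$ iterations. First, all tables are reduced. Second, for every $v$ at distance greater than $t$ from the boundary, the tables of probes at $v$ vanish and all other tables are invariant under $S_v$. Together they imply that $p_\theta$ is a function of $\rho$ and is invariant under these $S_v$.

A permutation of table entries that fixes $\theta_C$, $p_C$ and $(p_\theta)_C$ also fixes the updated table. Applying this to permutations within the fibres of the seen quantity shows that the tables remain reduced. Applying it to a permutation that induces $\sigma$, and using (6), shows that they remain invariant. If $v$ has distance greater than $t+1$, its probes have $\theta_C=0$ and, by Lemma 6(ii), $d_C=0$. So their tables remain zero.

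The divergence bound follows from Lemma 2. ∎

For $\lambda=0$ this divergence is the optimization error in (2), and initially it is $O(n)$. Taking $\alpha\asymp n^{-1/4}$ shows that the method has no linear rate uniform in $n$, even for bounded degrees and bounded potentials.

## 6 Discussion

Gradient screening finds every edge of a bounded pairwise field at any temperature, but it cannot be confined to a few rounds. In our example each marginal that the procedure has opened is consistent with symmetries that the true field lacks. The fit inherits those symmetries, and they force the gradients of distant edges to vanish. Since a Markov network is a conditional random field with constant input, the lower bounds apply to conditional models as well.

We have counted fits and ignored the cost of computing them. The lower bound does not concern methods that open pairs of zero gradient or use higher-order statistics of the data. It also uses more than two labels to conceal the spins. Whether it holds for binary variables with all pairs as candidates remains open, as does the sharp number of rounds for $\alpha$ below $n^{-1/4}$.
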